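# Policy Contrasts: A Short Proof of the CausalSim Completion Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem behind CausalSim, which says that a low-rank tensor of potential outcomes can be completed from one observation per column when the data come from a randomized control trial (RCT) with diverse policies. The original proof reconstructs the factors of the tensor. Ours counts the dimension of one subspace and reads the missing entries from it. It treats any number of measurements directly and needs a weaker diversity condition. The weakening matters: under exact policy invariance, the original condition can hold only at rank one, whereas ours can hold at every rank.

## 1 Introduction

*Summa tamen omnia constant – Yet the sum of things stays the same. (Ovid: Metamorphoses XV, 258)*

A trace records how a system responded to the actions of the algorithm that was running. To simulate another algorithm, we need the responses to actions that were never taken. Alomar, Hamadanian, Nasr-Esfahany, Agarwal, Alizadeh and Shah [1] arrange all these responses in a tensor, with a row for each action and a column for each time step. Their Theorem 4.1 gives conditions under which RCT data determine the whole tensor.

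Our proof starts from a conservation law. Every policy in an RCT faces the same latent conditions on average, and policies differ only in how they divide those conditions among the actions. Suppose that a signed combination of policies, with weights summing to zero, removes a latent from one action and leaves all but one of the other actions unchanged. That latent must then reappear under the remaining action, where we can see the trace it produces. A dimension count shows that such a combination exists.

Our main findings are:

1. Every missing entry is a linear combination of observed policy averages, with weights given by a linear system in observed quantities (§4.2). The complete proof is in Appendix A and uses only elementary linear algebra.
2. With $A$ actions and rank $r$, the proof needs $(A-1)r+1$ suitably diverse policies in place of $Ar$, and such policies exist for every $r$ (§4.3).

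## 2 Motivation

### 2.1 Completion via Factor Recovery

The only earlier proof that we know is in [1, Appendix A]. It specializes to traces with exactly $r$ measurements and takes as unknowns the inverses of the $A$ latent-to-trace matrices. It expresses each coordinate of each policy's mean latent through these inverses, and assembles a homogeneous system in $Ar^2$ unknowns. It then computes the rank of the coefficient matrix to show that the solution is unique up to scale. Finally, it rebuilds the latents and, from them, the tensor.

### 2.2 Why Avoid the Factors?

The latents have no preferred coordinates. Multiplying all the unknown inverses on the left by one invertible $r\times r$ matrix gives another solution of that system. A proof that recovers the factors must account for this freedom, which is a mere scale only when $r=1$. The missing entries do not depend on the coordinates, so by solving for them directly we avoid both the reconstruction and its ambiguity.

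## 3 Model and Problem Statement

### 3.1 Trace Model

There are $A\ge2$ actions, $U$ time steps (columns), $D$ measurements and $K$ policies. The tensor $M\in\mathbb R^{A\times U\times D}$ holds the trace $m_{\alpha\beta}\in\mathbb R^D$ that action $\alpha$ would produce at step $\beta$. A factorization of rank $r\geq1$ has the form

$$
M_{\alpha\beta\gamma}=\sum_{\ell=1}^r x_{\alpha\ell}\,u_{\beta\ell}\,z_{\gamma\ell},
\qquad\text{that is,}\qquad m_{\alpha\beta}=B_\alpha u_\beta. \tag{1}
$$

Here $u_\beta\in\mathbb R^r$ is the latent at step $\beta$, and $B_\alpha=[x_{\alpha\ell}z_{\gamma\ell}]_{\gamma,\ell}\in\mathbb R^{D\times r}$. Both are unknown.

Write $a$, $u$ and $m=B_au$ for the action, latent and trace of a random step, and $\mathbb E_p$ for expectation under policy $p$. The action may be correlated with the latent. As in [1], the standing RCT assumption is used only through the invariance of the mean latent: for some unknown $\mu\in\mathbb R^r$,

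$$
\mathbb E_p[u]=\mu\qquad\text{for every policy }p. \tag{2}
$$

Let $S_\alpha\in\mathbb R^{D\times K}$ be the matrix whose $p$th column is

$$
\mathbb E_p\big[m\,\mathbf 1\{a=\alpha\}\big]=\mathbb E_p[m\mid a=\alpha]\;\mathbb P_p(a=\alpha).
$$

Stacking $S_1,\dots,S_A$ gives the matrix $S$ of [1].

### 3.2 Problem Formulation

We are given $S$ and, for each column $\beta$, one action $\alpha$ with its trace $m_{\alpha\beta}$. We must find $m_{j\beta}$ for every $j\ne\alpha$.

One may read $\mathbb E_p$ as a population mean, or as the average over the columns assigned to $p$ when those averages satisfy (2). The proof is the same. In [1], invariance is written as an approximate equality of sample averages, and the resulting equations are solved as exact ones. Appendix B.2 shows that exact recovery needs this idealization and bounds the error without it.

## 4 Policy Contrasts: Theoretical Insights

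### 4.1 A Two-Server Example

Suppose that a job's running time is its hidden size times an unknown constant of its server. Two load balancers receive the same mix of jobs. Per arriving job, the first keeps the two servers busy for $(1,9)$ seconds on average, and the second for $(3,3)$ seconds.

The difference is $(-2,6)$. Both policies handle the same total work, so the work that costs 2 seconds on the first server costs 6 on the second. For a job that ran for 6 seconds on the first server, we scale the difference to $(-6,18)$ and read off 18 seconds. We learn neither the job size nor the server speeds.

### 4.2 Exploiting Contrasts for Tensor Completion

In general, call $Sw$ a *contrast* if the policy weights $w\in\mathbb R^K$ sum to zero. The contrasts form the observable space

$$
\mathcal V=\{Sw:\mathbf 1^{\mathsf T}w=0\}.
$$

**Formal Result.** We first state the theorem of [1].

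**Theorem 4.1** (Alomar et al.). *In the RCT setting of §3, all entries of $M$ can be recovered under the following conditions.*

1. **(Low-Rank Factorization)** *$M$ has the form (1).*
2. **(Invertibility)** *Each map $u\mapsto B_\alpha u$ is one-to-one.*
3. **(Sufficient Measurements)** *$D\ge r$.*
4. **(Sufficient, Diverse Policies)** *$K\ge Ar$ and $\operatorname{rank}S\ge Ar$.*

In [1], Condition 4 asks that $S$ be a full-rank $Ar\times K$ matrix, which is the condition above when $D=r$. For $D>r$, one could ask for full rank either of the $AD\times K$ matrix or of a version with each block reduced to $r$ coordinates. Both readings imply $\operatorname{rank}S\ge Ar$, so both are covered.

We prove a stronger statement with an explicit recovery rule.

**Theorem 4.2.** *Theorem 4.1 remains true when Condition 4 is weakened to*

4′. **(Diverse Contrasts)** $\dim\mathcal V\ge(A-1)r$.

*Specifically, if column $\beta$ reveals $m_{\alpha\beta}$ and $j\ne\alpha$, then the system*

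$$
\mathbf 1^{\mathsf T}w=0,\qquad S_\alpha w=-m_{\alpha\beta},\qquad S_kw=0\quad(k\ne\alpha,j) \tag{3}
$$

*has a solution, and every solution satisfies $S_jw=m_{j\beta}$.*

Appendix A proves both theorems.

### 4.3 Discussion

**Why weaken the diversity condition?** Without using any diversity condition, Appendix A shows that

$$
\operatorname{rank}S-1\ \le\ \dim\mathcal V\ \le\ (A-1)r.
$$

Condition 4 therefore forces $Ar-1\le Ar-r$, that is, $r=1$. Theorem 4.1 is true, but under (2) its hypotheses cannot be met at higher rank. Our proof does not rely on this degeneracy. Condition 4′ asks for exactly the largest dimension that invariance allows, and Appendix B.1 attains it for all $A$ and $r$ with $(A-1)r+1$ policies.

**What does the rule need to know?** System (3) involves only $S$ and the revealed trace. In particular, it does not involve $r$.

**Limitations of Theorem 4.2.** Like the original, it assumes finitely many actions and an exact factorization, and its conditions are only claimed to be sufficient. The proof works for arbitrary one-to-one matrices $B_\alpha$. Using their product form in (1), or higher moments of the latents, may permit fewer policies.

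## 5 Related Work

**Counterfactual identification.** The model, the matrix $S$, and the idea of subtracting policy averages to cancel the mean latent are due to [1]. Our space $\mathcal V$ is the column space of their matrix $\mathbf V$, and for $D=r$ the inclusion $\mathcal V\subseteq\mathcal N$ in Appendix A is a restatement of their invariance equations. What we add is that this inclusion is an equality, from which the missing entries can be read directly. Later work [2, 3] identifies nonlinear outcome models using instrumental variables, under assumptions on whole distributions.

**Weighting instruments.** The assigned policy is an instrumental variable, and contrasts across the values of an instrument are classical [4]. Goff [5] uses weighted sums of the same moments that make up $S$, including zero-sum weights, to identify counterfactual means and treatment effects for subpopulations. Here the linear model lets such a sum reproduce a single column.

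**Simulation without a model.** Fitting weights on observed blocks and applying them to another block is the pattern of synthetic controls and synthetic interventions [6]. The closest analogue of our argument is in control theory. Under a rank condition, recorded trajectories of a linear system span all its trajectories of a given length [7], so responses can be computed without identifying the system [8]. Our proof invokes none of these results.

## 6 Concluding Remarks

Randomization confines the policy contrasts to a space of dimension $(A-1)r$, and diversity makes them fill it. That space pairs each revealed trace with its counterfactuals. How far the product form in (1) can lower the number of policies is a natural next question.

## Appendix A: Tensor Completion with Policy Contrasts

**Proof of Theorem 4.2.** Let

$$
\mathcal N=\big\{(B_1y_1,\dots,B_Ay_A):\ y_k\in\mathbb R^r,\ \ y_1+\dots+y_A=0\big\}.
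$$

Each $B_k$ is one-to-one, so $\dim\mathcal N=(A-1)r$. Given weights $w$ that sum to zero, put

$$
y_k=\sum_p w_p\,\mathbb E_p\big[u\,\mathbf 1\{a=k\}\big]. \tag{4}
$$

Then $S_kw=B_ky_k$ by (1), and $\sum_ky_k=\sum_pw_p\mu=0$ by (2). Hence $\mathcal V\subseteq\mathcal N$, and Condition 4′ gives $\mathcal V=\mathcal N$.

System (3) thus asks for an element of $\mathcal N$ whose block $\alpha$ is $-B_\alpha u_\beta$ and whose blocks outside $\{\alpha,j\}$ vanish. By injectivity, this means $y_\alpha=-u_\beta$ and $y_k=0$ for $k\ne\alpha,j$. The $y_k$ then sum to zero exactly when $y_j=u_\beta$. So there is exactly one such element, and its block $j$ is $B_ju_\beta=m_{j\beta}$. ∎

**Proof of Theorem 4.1.** The zero-sum weights form a hyperplane in $\mathbb R^K$, so

$$
\dim\mathcal V\ge\operatorname{rank}S-1\ge Ar-1\ge(A-1)r.
$$

Theorem 4.2 applies. ∎

## Appendix B: A Closer Look at the Assumptions

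Nothing in this appendix is needed for the proofs above.

### B.1 Can Condition 4′ Hold at Every Rank?

Fix any one-to-one matrices $B_1,\dots,B_A$. Let each step carry a context $c$, visible to the policies and uniform on $\{1,\dots,r\}$. Let $(c,u)$ have the same law under every policy, with $\mathbb E[u\mid c=\ell]=e_\ell$, the $\ell$th standard basis vector. Then (2) holds.

Take a baseline policy that always plays action $A$. For each $\alpha<A$ and $\ell\le r$, add a policy that plays $\alpha$ when $c=\ell$ and plays $A$ otherwise. Its column of $S$ minus the baseline column has $B_\alpha e_\ell/r$ in block $\alpha$, has $-B_Ae_\ell/r$ in block $A$, and vanishes elsewhere. These $(A-1)r$ contrasts are linearly independent, as their first $A-1$ blocks show. Thus Condition 4′ holds with $K=(A-1)r+1$.

### B.2 What If Invariance Is Only Approximate?

**Exact recovery can fail.** Let $A=K=2$ and $r=D=1$. Suppose that policy $p$ always plays action $p$ and every revealed entry is 1, so that $S$ is the identity. For any $\varepsilon\ge0$, these data are explained by $B_1=1$ and $B_2=1/(1+\varepsilon)$, with latent 1 under the first policy and $1+\varepsilon$ under the second. The mean latents differ by only $\varepsilon$, but the missing entries depend on $\varepsilon$.

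**The error is controlled.** Keep Conditions 1–3, let $\mathbb E_p$ denote sample averages, and replace (2) by $\|\mathbb E_p[u]-\mu\|_2\le\varepsilon$ for all $p$. Let $w$ solve (3), and define $y_k$ by (4). Injectivity still gives $y_\alpha=-u_\beta$ and $y_k=0$ for $k\ne\alpha,j$. Summing (4) over $k$ and using $\mathbf 1^{\mathsf T}w=0$ gives $y_j-u_\beta=\sum_pw_p(\mathbb E_p[u]-\mu)$. Therefore

$$
\|S_jw-m_{j\beta}\|_2\le\varepsilon\,\|B_j\|_{\mathrm{op}}\,\|w\|_1. \tag{5}
$$

**The rule is consistent.** Suppose also that, under each policy, the sample averages of $u\mathbf 1\{a=k\}$ converge to population values satisfying (2) and Condition 4′. We may then take $\varepsilon\to0$. Let $L$ be the map $w\mapsto(y_k)_{k\ne j}$ on zero-sum weights. By injectivity, (3) says that $Lw$ is $-u_\beta$ in position $\alpha$ and zero elsewhere.

The population version of $L$ is onto $\mathbb R^{(A-1)r}$, because $\mathcal V=\mathcal N$. By continuity of singular values, the sample version is eventually onto, with a bounded pseudoinverse. From then on, (3) is solvable for every column, and its minimum-norm solution satisfies $\|w\|_1\le C\|u_\beta\|_2$, with $C$ independent of the column and the sample size. By (5), the error is $O(\varepsilon\|u_\beta\|_2)$.
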